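# BEST FIT TO A RANDOM VARIABLE WITHOUT THE LATTICE HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $f$ be an integrable random variable on a probability space $(\Omega,\mathscr S,\mu)$. Given a class $\mathscr L\subset\mathscr S$, call $h$ $\mathscr L$-measurable if $\{h>t\}\in\mathscr L$ for all real $t$. A convex function $\Phi$ with left derivative $\varphi$ measures the discrepancy between $f$ and $h$ by the mean of the W. H. Young form, or Bregman divergence:

$$J_\Phi(f,h)=E[\Phi(f)-\Phi(h)-(f-h)\varphi(h)].$$

Brunk [6, Theorem 5.1] proved that if $\mathscr L$ is a σ-lattice, then one $\mathscr L$-measurable $g$ satisfies

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g,h)\tag{1.1}$$

for all $\Phi$ and all $\mathscr L$-measurable $h$. In particular the best fit does not depend on $\Phi$. In this paper the lattice hypothesis is replaced by a necessary and sufficient condition, and (1.1) by an inequality that holds whenever the condition does.

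The result is simplest when fits may be randomized. Let $\mathscr P$ be a closed convex class of functions $p:\Omega\to[0,1]$ containing $0$ and $1$. Let $\mathscr C(\mathscr P)$ consist of those $h$ for which, at every level $t$, the conditional probability of $\{h>t\}$ given $\omega$ belongs to $\mathscr P$. Let $\mathscr G$ be a sub-σ-field of $\mathscr S$. Say that $\mathscr P$ has the *exchange property over* $\mathscr G$ if for all $p,q\in\mathscr P$ there are $p',q'\in\mathscr P$ with

$$p'+q'=p+q,\qquad p'\le q',\qquad E(p'\mid\mathscr G)\le E(p\mid\mathscr G).\tag{1.2}$$

When no σ-field is named, $\mathscr G$ is trivial; this is the weakest case. It will be shown that under (1.2) every integrable $f$ has a fit $g\in\mathscr C(\mathscr P)$ such that

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g^{\mathscr G},h^{\mathscr G})\tag{1.3}$$

for all $\Phi$ and all $h\in\mathscr C(\mathscr P)$, provided $f$ and $h$ take values in the domain of $\Phi$. Here $h^{\mathscr G}$ is the conditional quantile function of $h$ given $\mathscr G$. A σ-lattice gives (1.2) with $\mathscr G=\mathscr S$, $p'=p\wedge q$, $q'=p\vee q$, and then (1.3) is (1.1).

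Conversely, if every bounded $f$ has a best fit independent of $\Phi$, then $\mathscr P$ has the exchange property. If this remains true when $\mu$ is reweighted by $\mathscr G$-measurable densities, then $\mathscr P$ has the property over $\mathscr G$. Thus the mere existence of such fits entails a Pythagorean inequality. For trivial $\mathscr G$ the last term of (1.3) is exact, in the sense that equality is attained for every prescribed distribution of $h$.

The new cases include fits that are isotonic within several populations and have nearly the same distribution in each. They also include fits whose level sets belong to a Δ-matroid on a finite set with uniform measure.

The later developments of Brunk's theorem by Brunk and Johansen [7], Jordan, Mühlemann and Ziegel [14], and Arnold and Ziegel [1] admit functionals other than the mean, but retain the lattice. It is shown in [14] that independence of $\Phi$ fails for unimodal fits. One class of a different kind has been studied closely, that of fits independent of a given σ-field. Its least squares fit was found in [8] and [15], and optimality for other criteria in [12] and [16]. For a given $f$ and a two-group parity constraint, Divol and Gaucher [9] showed that nestedness of the optimal level sets is the decisive condition.

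Condition (1.2) is adapted from the parallelogram property of Dziewulski and Quah [10], which governs the monotonicity of solutions of linear optimization problems in euclidean space. Lemmas 3.2 and 5.1 are counterparts of that idea. The contribution here is the criterion for general classes on a general probability space, together with (1.3) and its cases of equality.

Notation is fixed in §2, and $g$ is constructed in §3. The principal results are Theorems 4.1 and 5.1. Nonrandomized fits and finite spaces are treated in §6, and examples in §7. In §8 we take up the question, left open in [6, §7], of convex functions of several variables. Among classes of nonrandomized square-integrable fits containing the constants, only those given by σ-fields then always admit a best fit independent of $\Phi$.

**2. Definitions.** Sets and functions that agree almost everywhere are identified. Let $\lambda$ be Lebesgue measure on $(0,1)$. Random variables will be functions of $(\omega,v)\in\Omega\times(0,1)$, and $E$ is expectation under $\bar\mu=\mu\times\lambda$. A function of $\omega$ alone is *nonrandomized*. The variable $f$ to be fitted is always nonrandomized, and $L^2$ means $L^2(\mu)$.

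A *test* is an $\mathscr S$-measurable function with values in $[0,1]$. Throughout, $\mathscr P$ is an *admissible* class of tests: it is convex, closed in $L^2$, and contains $0$ and $1$. It is therefore weakly compact. Put

$$p^h_t(\omega)=\lambda\{v:h(\omega,v)>t\},$$

and let $\mathscr C(\mathscr P)$ be the class of real random variables $h$ with $p^h_t\in\mathscr P$ for all $t$. No integrability of $h$ is required. Every $q\in\mathscr P$ occurs at every level:

$$h=t+1_{\{v<q\}}\quad\text{belongs to }\mathscr C(\mathscr P)\text{ and has }p_t^h=q.\tag{2.1}$$

Let $\Phi$ be convex and continuous on an interval $I$. Let $\varphi$ be its left derivative in the interior of $I$, extended to the end points by its limits, with the convention $0\cdot\infty=0$. Put

$$\delta_t(x,y)=(x-t)_+-(x-t)1_{\{y>t\}}.$$

This equals $|x-t|$ if exactly one of $x,y$ exceeds $t$, and is $0$ otherwise. As in [6, (2.6)] (see also [11]), for $x,y\in I$,

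$$\Phi(x)-\Phi(y)-(x-y)\varphi(y)=\int_{\operatorname{int}I}\delta_t(x,y)\,d\varphi(t).$$

Write $J_t(k,h)=E\delta_t(k,h)$; this is $J_\Phi(k,h)$ for $\Phi(x)=(x-t)_+$. By Tonelli's theorem, for $k,h$ with values in $I$,

$$J_\Phi(k,h)=\int_{\operatorname{int}I}J_t(k,h)\,d\varphi(t)\in[0,\infty].\tag{2.2}$$

For integrable $f$,

$$J_t(f,h)=E(f-t)_+-E[(f-t)p^h_t]<\infty.\tag{2.3}$$

The following construction will be used several times. Let $p_r$, for rational $r$, be tests that are nonincreasing in $r$. Choose versions for which this holds at every $\omega$, and set

$$k(\omega,v)=\sup\{r:v<p_r(\omega)\},\qquad\text{so that}\qquad\{k>t\}=\Big\{v<\sup_{r>t}p_r\Big\}.\tag{2.4}$$

The extended real function $k$ is nonincreasing in $v$. It is nonrandomized if the $p_r$ are indicators.

Taking $p_r=E(p^h_r\mid\mathscr G)$ in (2.4) defines $h^{\mathscr G}$. By monotone convergence,

$$\{h^{\mathscr G}>t\}=\{v<E(p^h_t\mid\mathscr G)\}.\tag{2.5}$$

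Thus $h^{\mathscr G}$ and $h$ have the same conditional distribution given $\mathscr G$. If $h$ is nonrandomized, then $h^{\mathscr S}=h$. For trivial $\mathscr G$ we write $h^*$; this is the decreasing rearrangement of $h$, a function of $v$ alone.

**3. Nested maximizers.** For integrable $f$, the map $p\mapsto E(fp)$ is weakly continuous on $\mathscr P$, being a uniform limit of such maps with bounded $f$. Set

$$F(f)=\max_{p\in\mathscr P}E(fp),\qquad M(f)=\{p\in\mathscr P:E(fp)=F(f)\}.$$

Then $M(f)$ is a nonempty weakly compact face of $\mathscr P$, and

$$|F(f_1)-F(f_2)|\le E|f_1-f_2|,\qquad\max(0,Ef)\le F(f)\le Ef_+.\tag{3.1}$$

By (2.1) and (2.3), $h$ minimizes $J_t(f,\cdot)$ in $\mathscr C(\mathscr P)$ if and only if $p^h_t\in M(f-t)$. The task is to select these maximizers so that they decrease with $t$. In a lattice one can take the largest maximizer. Here a lexicographic choice is used instead.

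Well-order an orthonormal basis $(e_\alpha)$ of $L^2$. Write $x\prec y$ if $x$ has the smaller coordinate at the first index where the coordinates of $x$ and $y$ differ. This is a total order invariant under translation. Hence

$$x'\preceq x,\quad y'\preceq y,\quad x'+y'=x+y\quad\Longrightarrow\quad x'=x,\quad y'=y.\tag{3.2}$$

LEMMA 3.1. *The set $M(f)$ has a greatest element $\pi(f)$ for this order, and $\pi(f)$ is an extreme point of $\mathscr P$.*

*Proof.* Define $M_\alpha$ recursively as the set of points of $M(f)\cap\bigcap_{\beta<\alpha}M_\beta$ at which $E(e_\alpha p)$ is largest. These sets are nested and weakly compact, and by induction nonempty. A point of their intersection is the greatest element. By (3.2) it is extreme in $M(f)$, and hence in $\mathscr P$.

LEMMA 3.2. *Let $\mathscr P$ have the exchange property over $\mathscr G$. If $f,u$ are integrable and $u\ge0$ is $\mathscr G$-measurable, then $\pi(f-u)\le\pi(f)$.*

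*Proof.* Apply (1.2) to $p=\pi(f-u)$ and $q=\pi(f)$. Since $E(up')\le E(up)$,

$$E[(f-u)p']+E(fq')=E[f(p+q)]-E(up')\ge F(f-u)+F(f).$$

Therefore $p'\in M(f-u)$ and $q'\in M(f)$, so that $p'\preceq p$ and $q'\preceq q$. By (3.2), $p=p'\le q'=q$.

THEOREM 3.1. *Let $\mathscr P$ have the exchange property over $\mathscr G$. Let $t\mapsto f_t$ be a right-continuous map of the real line into $L^1(\mu)$ such that $f_s-f_t$ is nonnegative and $\mathscr G$-measurable for $s<t$. Then there is an extended real random variable $g$ with*

$$p^g_t\in M(f_t)\ \text{ for all }t,\qquad\pi(f_t)\le p^g_s\ \text{ for }s<t.\tag{3.3}$$

*If the $\pi(f_r)$ are indicators for rational $r$, then $g$ is nonrandomized.*

*Proof.* By Lemma 3.2, $\pi(f_t)$ is nonincreasing in $t$. Define $g$ by (2.4) with $p_r=\pi(f_r)$. Then $p^g_t$ is the increasing limit of $\pi(f_r)$ as $r\downarrow t$. This gives the second assertion of (3.3), and shows that $p_t^g\in\mathscr P$. Finally,

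$$E(f_tp^g_t)=\lim_{r\downarrow t}E[f_r\pi(f_r)]=\lim_{r\downarrow t}F(f_r)=F(f_t).$$

**4. Fitting an integrable function.** In this section $\mathscr P$ has the exchange property over $\mathscr G$, $f$ is integrable, and $g$ is given by Theorem 3.1 with $f_t=f-t$.

THEOREM 4.1. *Under these hypotheses $g$ is integrable, belongs to $\mathscr C(\mathscr P)$, and satisfies $E(f\mid g)=g$. If $\Phi$ is convex and continuous on an interval $I$ containing the range of $f$, then $g$ has values in $I$, and*

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g^{\mathscr G},h^{\mathscr G})$$

*for every $h\in\mathscr C(\mathscr P)$ with values in $I$. If the extreme points of $\mathscr P$ are indicators, then $g$ is nonrandomized.*

Three lemmas prepare the proof.

LEMMA 4.1. *For all $t$, $F(f-t)=E(g-t)_+$. Moreover $g$ is integrable and $E(f\mid g)=g$.*

*Proof.* The convex function $t\mapsto F(f-t)$ tends to $0$ as $t\to\infty$, by (3.1). By (3.3) it has the subgradient $-Ep^g_t=-\bar\mu\{g>t\}$ at $t$. Hence

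$$F(f-t)=\int_t^\infty\bar\mu\{g>s\}\,ds=E(g-t)_+.$$

Now (3.1) gives $Ef\le E(g\vee t)\le E(f\vee t)$. Letting $t\to-\infty$ shows that $g$ is integrable and $Eg=Ef$. Also $E[(f-t)1_{\{g>t\}}]=F(f-t)=E[(g-t)1_{\{g>t\}}]$. Thus $f-g$ has integral zero over every set $\{g>t\}$, and so $E(f\mid g)=g$.

The next lemma compares the constant levels, from which $g$ was built, with variable ones.

LEMMA 4.2. *If $u$ is bounded and $\mathscr G$-measurable, then $F(f-u)\le E(g-u)_+$.*

*Proof.* Put $u_t=u\vee t$ and $H(t)=F(f-u_t)$. Then $H(t)=F(f-u)$ for $t\le\inf u$, and $H(t)\to0$ as $t\to\infty$. Fix $\varepsilon>0$. The function $u_t-t$ is nonnegative and $\mathscr G$-measurable, so Lemma 3.2 and (3.3) give

$$\pi(f-u_t)\le\pi(f-t)\le p^g_{s-\varepsilon}\qquad(t<s<t+\varepsilon).$$

Use $\pi(f-u_t)$ as a competitor in the maximum defining $H(t+\varepsilon)$. Since $u_{t+\varepsilon}-u_t=\int_t^{t+\varepsilon}1_{\{u<s\}}\,ds$, this gives

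$$H(t)-H(t+\varepsilon)\le E[(u_{t+\varepsilon}-u_t)\,\pi(f-u_t)]\le\int_t^{t+\varepsilon}\bar\mu\{u<s<g+\varepsilon\}\,ds.$$

Summing over $t=\inf u+j\varepsilon$, $j=0,1,\dots$, yields $F(f-u)\le E(g+\varepsilon-u)_+$. Let $\varepsilon\to0$.

LEMMA 4.3. *If $q\in\mathscr P$ and $m=E(q\mid\mathscr G)$, then*

$$E(fq)\le E[g^{\mathscr G}1_{\{v<m\}}].\tag{4.1}$$

*Proof.* Write $k=g^{\mathscr G}$. Set $z(\omega)=k(\omega,m(\omega))$ where $0<m<1$. Set $z=+\infty$ where $m=0$, and $z=-\infty$ where $m=1$. Then $z$ is $\mathscr G$-measurable, $k\ge z$ on $\{v<m\}$, and $k\le z$ on $\{v\ge m\}$.

Let $u$ be $z$ truncated to $[-n,n]$. The pairs $(g,u)$ and $(k,u)$ have the same distribution, so by Lemma 4.2

$$E(fq)\le F(f-u)+E(um)\le E\big[(k-u)_++u1_{\{v<m\}}\big].$$

On $\{v<m\}$ the last integrand is $k\vee u\le k\vee(-n)$. On $\{v\ge m\}$ we have $u\ge k\wedge n$, so the integrand is at most $(k-n)_+$. In both cases it is at most $k1_{\{v<m\}}+(|k|-n)_+$. As $k$ is integrable, (4.1) follows when $n\to\infty$.

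*Proof of Theorem* 4.1. The first assertions follow from (3.3) and Lemma 4.1. Being a conditional expectation of $f$, the variable $g$ has values in $I$. Let $h\in\mathscr C(\mathscr P)$. Apply (2.3) and Lemma 4.1, and then Lemma 4.3 with $q=p^h_t$, together with (2.5):

$$\begin{aligned}J_t(f,h)-J_t(f,g)&=E(g-t)_+-E[(f-t)p^h_t]\\&\ge E(g^{\mathscr G}-t)_+-E[(g^{\mathscr G}-t)1_{\{h^{\mathscr G}>t\}}]\\&=J_t(g^{\mathscr G},h^{\mathscr G}).\end{aligned}\tag{4.2}$$

Move $J_t(f,g)$ to the right and integrate by (2.2). The last assertion follows from Lemma 3.1 and Theorem 3.1. This proves the theorem.

Exchange over $\mathscr G$ implies exchange over the trivial σ-field, and the construction of $g$ does not involve $\mathscr G$. So the inequality always holds with the remainder $J_\Phi(g^*,h^*)$. No larger remainder depending on $h$ only through its distribution is possible.

THEOREM 4.2. *For each distribution $\nu$ on the real line there is an $h\in\mathscr C(\mathscr P)$ with distribution $\nu$ such that*

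$$J_\Phi(f,h)=J_\Phi(f,g)+J_\Phi(g^*,h^*)$$

*for every $\Phi$ whose interval contains the values of $f$ and $h$. Thus $h$ is a best fit, for all these $\Phi$, among the members of $\mathscr C(\mathscr P)$ with distribution $\nu$.*

*Proof.* For $0<m<1$ put $s=g^*(m)$, so that $\bar\mu\{g>s\}\le m\le\bar\mu\{g\ge s\}$. Both $p^g_s$ and $p^g_{s-}=\lim_{r\uparrow s}p^g_r$ belong to $M(f-s)$, the latter by (3.1). Let $q_m$ be their convex combination with $Eq_m=m$. Put $q_0=0$ and $q_1=1$. The $q_m$ are nondecreasing in $m$, so $E|q_m-q_{m'}|=|m-m'|$. By Lemma 4.1,

$$E[(f-s)q_m]=E(g^*-s)_+=\int_0^m(g^*-s)\,dv.$$

Hence $E(fq_m)=\int_0^mg^*\,dv$, and this holds also for $m=0$ and $m=1$.

Define $h$ by (2.4) with $p_r=q_{\nu(r,\infty)}$. Then $p^h_t=q_{\nu(t,\infty)}$ for all $t$, so $h$ has distribution $\nu$ and lies in $\mathscr C(\mathscr P)$. For trivial $\mathscr G$, equality holds in (4.2) at every $t$. Integration completes the proof.

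COROLLARY 4.1. *Let $f\in L^2$. If $g'$ minimizes $E(f-h)^2$ in $\mathscr C(\mathscr P)$, then* (1.3) *holds with $g'$ in place of $g$.*

*Proof.* The minimum is finite, and $g$ attains it. Inequality (1.3) with $\Phi(x)=x^2$ gives $(g')^{\mathscr G}=g^{\mathscr G}$. The function $t\mapsto J_t(f,g')-J_t(f,g)$ is nonnegative, and by (2.2) its Lebesgue integral is zero. By (2.3) it is right-continuous, so it vanishes identically. Hence $J_\Phi(f,g')=J_\Phi(f,g)$ for all $\Phi$.

**5. Necessity of the exchange property.** A *$\mathscr G$-weight* is a positive $\mathscr G$-measurable function $w$ with $Ew=1$ such that $w$ and $1/w$ are bounded. Replacing $d\mu$ by $w\,d\mu$ does not change admissibility, the class $\mathscr C(\mathscr P)$, or conditional expectations given $\mathscr G$. Hence it does not affect (1.2) or $h^{\mathscr G}$. For trivial $\mathscr G$ the only weight is $1$.

THEOREM 5.1. *For an admissible class $\mathscr P$ and a sub-σ-field $\mathscr G$, the following are equivalent.*

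(a) *$\mathscr P$ has the exchange property over $\mathscr G$.*

(b) *Under $w\,d\mu$, for every $\mathscr G$-weight $w$, each integrable $f$ has a fit $g\in\mathscr C(\mathscr P)$ satisfying* (1.3) *for all $\Phi$ and $h$ as in Theorem* 4.1.

(c) *Under $w\,d\mu$, for every $\mathscr G$-weight $w$, each bounded $f$ and each pair of real numbers $s,t$, the functions $J_s(f,\cdot)$ and $J_t(f,\cdot)$ have a common minimizer in $\mathscr C(\mathscr P)$.*

The proof rests on a separation argument. Let $L^2_+(\mathscr G)$ be the cone of nonnegative $\mathscr G$-measurable members of $L^2$.

LEMMA 5.1. *Suppose that for a dense set of pairs $(f,u)\in L^2\times L^2_+(\mathscr G)$ there are $p'\in M(f-u)$ and $q'\in M(f)$ with $p'\le q'$. Then $\mathscr P$ has the exchange property over $\mathscr G$.*

*Proof.* In $L^2\times L^2(\mathscr G)$ consider

$$K=\{(p'+q',z):\ p',q'\in\mathscr P,\ p'\le q',\ z\ge E(p'\mid\mathscr G)\}.$$

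This is the sum of a weakly compact convex set and a closed convex cone, so it is closed and convex. If (1.2) fails for $p,q$, then $(p+q,E(p\mid\mathscr G))\notin K$. Separate this point strictly from $K$ by a functional $(x,z)\mapsto E(fx)-E(uz)$ that is bounded above on $K$. Boundedness forces $u\ge0$, and we obtain

$$E[(f-u)p]+E(fq)>\sup\{E[(f-u)p']+E(fq'):\ p',q'\in\mathscr P,\ p'\le q'\}.$$

Both sides are continuous in $(f,u)$, so this pair may be taken from the dense set. The right side is then $F(f-u)+F(f)$, which the left side cannot exceed.

*Proof of Theorem* 5.1. Theorem 4.1, applied to $w\,d\mu$, shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). Let $f$ be bounded, and let $u=tw$ with $t>0$ and $w$ a $\mathscr G$-weight. Such pairs $(f,u)$ are dense. Under $w\,d\mu$, formula (2.3) shows that $J_s(f/w,h)$ differs from $-E[(f-sw)p^h_s]$ by a term independent of $h$; here $E$ still refers to $\mu$. By (2.1), a common minimizer $g$ for the levels $t$ and $0$ has $p^g_t\in M(f-u)$ and $p^g_0\in M(f)$. Since $p^g_t\le p^g_0$, Lemma 5.1 gives (a).

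**6. Fitting without randomization.** Let $\mathscr L\subset\mathscr S$ contain $\varnothing$ and $\Omega$ and be closed under unions of increasing sequences. Let $\mathscr C(\mathscr L)$ be the class of nonrandomized $\mathscr L$-measurable functions. Let $\mathscr P(\mathscr L)$ be the closed convex hull of the indicators of sets in $\mathscr L$. Then $\mathscr C(\mathscr L)\subset\mathscr C(\mathscr P(\mathscr L))$.

Some change in the last term of (1.1) is unavoidable outside lattices. Indeed, let $A,B\in\mathscr L$ and $f=(1_A+1_B)/2$, and suppose that $g\in\mathscr C(\mathscr L)$ satisfies (1.1) for $\Phi(x)=x^2$. Averaging the cases $h=1_A$ and $h=1_B$ gives $0\ge2E(f-g)^2$. So $f=g$, and $A\cup B$ and $A\cap B$ belong to $\mathscr L$.

THEOREM 6.1. *Every $f\in L^2$ has a fit in $\mathscr C(\mathscr L)$ that is best for all $\Phi$ if and only if both of the following hold.*

(i) *For each $f\in L^2$, the two functions $J_0(f,h)$ and $E(f-h)^2$ separately attain their minima over $h\in\mathscr C(\mathscr L)$.*

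(ii) *$\mathscr P(\mathscr L)$ has the exchange property.*

*If* (i) *holds and $\mathscr P(\mathscr L)$ has the exchange property over $\mathscr G$, then every least squares fit $g$ to $f\in L^2$ in $\mathscr C(\mathscr L)$ satisfies* (1.3).

*Proof.* Put $\mathscr P=\mathscr P(\mathscr L)$. Then $F(f)=\sup_{A\in\mathscr L}E(f1_A)$, and $t+1_A\in\mathscr C(\mathscr L)$ for $A\in\mathscr L$. Hence $g$ minimizes $J_t(f,\cdot)$ in $\mathscr C(\mathscr L)$ exactly when $1_{\{g>t\}}\in M(f-t)$. The necessity of (ii) now follows from Lemma 5.1, and that of (i) is obvious.

Conversely, assume (i) and the exchange property over $\mathscr G$. By (i), each $M(f)$ with $f\in L^2$ contains the indicator of a set in $\mathscr L$. A continuous convex function on a Hilbert space is differentiable on a dense $G_\delta$ set [2]. By Baire's theorem there is therefore a dense set of $f\in L^2$ such that $F$ is differentiable at $f-r$ for every rational $r$.

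For such $f$ each $M(f-r)$ is a single point, since its members are subgradients of $F$. So $\pi(f-r)$ is the indicator of a set in $\mathscr L$, and by (2.4) the fit of Theorem 4.1 lies in $\mathscr C(\mathscr L)$. The $L^2(\bar\mu)$ distances from $f$ to $\mathscr C(\mathscr L)$ and to $\mathscr C(\mathscr P)$ thus agree on a dense set of $f$. Both are continuous in $f$, so they agree on all of $L^2$. A least squares fit in $\mathscr C(\mathscr L)$ is consequently one in $\mathscr C(\mathscr P)$, and Corollary 4.1 applies.

When $\Omega$ is finite, (i) is automatic: $\mathscr L$ is finite, and $\mathscr C(\mathscr L)$ is a finite union of closed cones, one for each chain in $\mathscr L$. Condition (ii) can then be read from the edges of the polytope $\mathscr P(\mathscr L)$. Moreover, the weights of Theorem 5.1 are no longer needed.

THEOREM 6.2. *Let $\Omega$ be finite, with all points of positive measure, and let $\mathscr P$ be an admissible polytope. The following are equivalent.*

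(a) *$\mathscr P$ has the exchange property over $\mathscr G$.*

(b) *Under the single measure $\mu$, each $f$ has a fit in $\mathscr C(\mathscr P)$ satisfying* (1.3).

(c) *For each edge $[p,q]$ of $\mathscr P$, either $p\le q$, or $q\le p$, or $E(p\mid\mathscr G)=E(q\mid\mathscr G)$.*

*Proof.* Theorem 4.1 shows that (a) implies (b).

Assume (b). By Theorem 5.1, $\mathscr P$ has the exchange property over the trivial σ-field. Let $[p,q]$ be an edge with $Ep<Eq$. The tests $p',q'$ of (1.2) lie on this edge, since their midpoint does. Then $Ep'\le Ep$ forces $p'=p$, so $p\le q$.

Suppose instead that $Ep=Eq$. Choose $f$ with $M(f)=[p,q]$, and let $g$ be as in (b). We have $M(f-t)=[p,q]$ for all $t$ near $0$; fix such a $t$ that is not an atom of $g$. By (2.1), choose $h$ with $p_t^h=p$. This $h$ minimizes $J_t(f,\cdot)$, so (1.3) gives $J_t(g^{\mathscr G},h^{\mathscr G})=0$. Hence $\{g^{\mathscr G}>t\}=\{h^{\mathscr G}>t\}$, and $E(p\mid\mathscr G)=E(p^g_t\mid\mathscr G)$ by (2.5). The same holds for $q$, which proves (c).

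Assume (c), and fix a strictly positive $\mathscr G$-measurable $u$. Let $f$ avoid the following finitely many proper subspaces:

- $V^\perp+\mathbb Ru$, where $V$ is the direction space of a face of dimension at least two;
- $(q-p)^\perp$, where $[p,q]$ is an edge with $E(up)=E(uq)$.

Then $M(f-tu)$ is a vertex, locally constant in $t$, except at finitely many $t$. At each exceptional $t$ it is an edge $[p,q]$ with $E(up)<E(uq)$, and the maximizer passes from $q$ to $p$ as $t$ increases. By (c), $p\le q$. Thus $M(f-u)$ and $M(f)$ contain tests $p'\le q'$, and Lemma 5.1 gives (a).

**7. Classes with the exchange property.**

1°. *σ-lattices.* Let $\mathscr L$ be a σ-lattice. Nonnegative combinations, maxima, minima and almost everywhere limits of $\mathscr L$-measurable functions are $\mathscr L$-measurable. So the $\mathscr L$-measurable tests form an admissible class with the exchange property over $\mathscr S$. The identity

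$$p=\tfrac12(2p\wedge1)+\tfrac12(2p-1)_+$$

shows that its extreme points are indicators. The class is therefore $\mathscr P(\mathscr L)$, and the $g$ of Theorem 4.1 is nonrandomized. Since $g^{\mathscr S}=g$ and $h^{\mathscr S}=h$ for nonrandomized $h$, we recover [6, Theorem 5.1]. (The convention $\{h<t\}\in\mathscr L$ used there amounts to taking the lattice of complements.)

2°. *Ordered conditional distributions.* Let $\mathscr L\subset\mathscr G$ be a σ-lattice, and let $\mathscr P$ consist of the tests $p$ for which $E(p\mid\mathscr G)$ is $\mathscr L$-measurable. The order restriction now falls on the conditional distribution of $h$ given $\mathscr G$. For $p,q\in\mathscr P$ with conditional expectations $m,n$, put

$$\theta=\frac{|m-n|}{E(|p-q|\mid\mathscr G)},\qquad p'=\frac{p+q-\theta|p-q|}2,\qquad q'=\frac{p+q+\theta|p-q|}2,$$

with $0/0=0$. Then $0\le\theta\le1$, and $p'\le q'$ are tests with conditional expectations $m\wedge n$ and $m\vee n$. So (1.2) holds over $\mathscr G$. The case $\mathscr L=\{\varnothing,\Omega\}$ gives the fits independent of $\mathscr G$ mentioned in §1.

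3°. *Restrictions within and between populations.* Let $\mathscr G$ be generated by a partition $B_1,\dots,B_k$ into sets of positive measure. On each $B_i$, with its normalized measure, let $\mathscr P_i$ be admissible and have the exchange property. Let $Q\subset[0,1]^k$ be a closed convex sublattice containing $(0,\dots,0)$ and $(1,\dots,1)$. Let $\mathscr P$ consist of the tests whose restrictions lie in the $\mathscr P_i$ and whose vector of means over the $B_i$ lies in $Q$. Then $\mathscr P$ has the exchange property over $\mathscr G$.

To see this, let $p,q\in\mathscr P$ have mean vectors $m,n$. On $B_i$ apply (1.2), taking first the test with the smaller mean. This gives $p'\le q'$, where the mean of $p'$ is at most $m_i\wedge n_i$. Move $p'$ and $q'$ symmetrically toward their midpoint until that mean equals $m_i\wedge n_i$. The resulting tests have mean vectors $m\wedge n$ and $m\vee n$, which lie in $Q$.

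For example, take the $\mathscr P_i$ from 1°, and let $Q$ be given by $|m_i-m_j|\le\varepsilon$ for all $i,j$. The fits are then stochastically isotonic within each population, and their distribution functions in the several populations differ by at most $\varepsilon$. The construction can be iterated.

4°. *Δ-matroids.* Let $\mu$ be uniform on a finite set, and let $\mathscr L$ be a Δ-matroid containing $\varnothing$ and $\Omega$. This means that for $A,B\in\mathscr L$ and $i\in A\triangle B$ there is a $j\in A\triangle B$, possibly equal to $i$, with $A\triangle\{i,j\}\in\mathscr L$. By the Gelfand–Serganova theorem (see [4]), adjacent vertices of $\mathscr P(\mathscr L)$ correspond to sets differing in at most two elements. Two such sets are nested or have the same size. By Theorems 6.2 and 6.1, every least squares fit $g\in\mathscr C(\mathscr L)$ satisfies

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g^*,h^*).$$

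An instance is the class of vertex sets of matchings in a graph that has a perfect matching [5]. Here $\mathscr L$ need not be closed under unions or intersections, and $\mathscr C(\mathscr L)$ need not be convex.

5°. *Dependence on the measure.* Let $\mathscr L$ consist of the intervals of $\{1,2,3\}$ and the empty set, so that the fits are unimodal. Two incomparable sets whose union and intersection lie in $\mathscr L$ do not span an edge, because $1_A+1_B=1_{A\cup B}+1_{A\cap B}$. The only remaining incomparable pair is $\{1\},\{3\}$, and it spans the edge $M(f)$ for $f=(1/\mu\{1\},-2/\mu\{2\},1/\mu\{3\})$. Hence every $f$ has a best unimodal fit independent of $\Phi$ exactly when $\mu\{1\}=\mu\{3\}$.

**8. Concluding remarks.** For a differentiable convex function on $\mathbb R^d$, define $J_\Phi$ with the gradient in place of $\varphi$. Brunk [6, §7] left open the extension of his theorems to this case. Hu, Tian and Yang [13, Appendix B] give a counterexample for one multiclass version of isotonic regression. The next theorem shows that, for nonrandomized classes containing the constants, no other choice of class succeeds beyond ordinary conditional expectation.

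THEOREM 8.1. *Let $d\ge2$, and let $\mathscr C\subset L^2(\mu;\mathbb R^d)$ contain the constant functions. Suppose that each $f\in L^2(\mu;\mathbb R^d)$ has a fit $g\in\mathscr C$ minimizing $J_\Phi(f,\cdot)$ in $\mathscr C$ for all convex $\Phi$ with bounded continuous second derivatives. Then $\mathscr C=L^2(\mathscr G;\mathbb R^d)$ for some σ-field $\mathscr G$.*

*Proof.* For $b\ne0$ in $\mathbb R^d$, put $\mathscr C_b=\{b\cdot h:h\in\mathscr C\}$. The choice $\Phi(z)=(b\cdot z)^2$ shows that $b\cdot g$ is a point of $\mathscr C_b$ nearest to $b\cdot f$. Since $b\cdot f$ is arbitrary in $L^2$, the set $\mathscr C_b$ is closed.

Let $b,c$ be linearly independent, $x\in\mathscr C_b$ and $y\in\mathscr C_c$. Choose $f$ with $b\cdot f=x$ and $c\cdot f=y$. Then $b\cdot g=x$ and $c\cdot g=y$, so

$$\alpha x+\beta y\in\mathscr C_{\alpha b+\beta c}\qquad\text{for }(\alpha,\beta)\ne(0,0).\tag{8.1}$$

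Taking $y=0$ gives $\mathscr C_b\subset\mathscr C_{b+c}$. Hence $\mathscr C_b=\mathscr C_{b'}$ whenever $b,b'$ are independent. As $d\ge2$, all the $\mathscr C_b$ equal one set $N$. By (8.1), $N$ is a closed linear subspace, and it contains the constants. Each coordinate of $g$ is the orthogonal projection on $N$ of the same coordinate of $f$. It follows that $\mathscr C=N^d$.

Let $x\in N$, $r\perp N$, and $f=(x+r,0,\dots,0)$, so that $g=(x,0,\dots,0)$. Take $\Phi(z)=\psi(z_1)$, where $\psi''$ is an arbitrary bounded continuous nonnegative function. The function

$$s\mapsto J_\Phi\big(f,(x+s,0,\dots,0)\big)$$

is least at $s=0$, where its derivative is $-E[r\psi''(x)]$. Since $r\perp N$ was arbitrary, $\psi''(x)\in N$. By bounded convergence, $1_{\{x>t\}}\in N$ for all $x\in N$ and all $t$.

The last step is classical (cf. [3]). The class $\mathscr G=\{A:1_A\in N\}$ is closed under complements and monotone limits. It is closed under unions, because $A\cup B=\{1_A+1_B>0\}$. So $\mathscr G$ is a σ-field. Every member of $N$ is $\mathscr G$-measurable, and $N$ contains all simple $\mathscr G$-measurable functions. Hence $N=L^2(\mathscr G)$, which proves the theorem.

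Finally, Theorem 3.1 was used above only for $f_t=f-t$. For a σ-lattice one has $\mathscr G=\mathscr S$, so any nonincreasing family that is right-continuous in $L^1$ is allowed. This is the kind of nested selection used for quantiles and other functionals in [1] and [14]. Theorem 3.1 supplies it for every class with the exchange property over $\mathscr G$, provided the increments of $f_t$ are $\mathscr G$-measurable.
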